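# Inconsistency of conjugate Bayes estimates for nonparametric regression: normal theory with unknown variance

Claude

*Autonomous unpublished manuscript*

Let $Y$ be normal with mean $f(\xi)$ and variance $v$, both unknown. Cut the Haar or trigonometric system into dyadic blocks. The prior includes block $k$ with probability $w_k$ and gives it normal coefficients whose variance is a random multiple of $v$; the usual laws for the multiplier are allowed. Suppose the block energies of the true $f$ lie between two decreasing geometric sequences, and the $w_k$ decay at most geometrically. Then the posterior for $v$ converges to point mass at zero, and the Bayes estimate asymptotically interpolates the data. With Haar blocks and polynomial weights, this happens for every nonconstant Hölder function. If the coefficients are not scaled by $v$, consistency returns; this is proved for Haar blocks, balanced data and smoothness above $1/4$, under mild conditions on the hyperpriors. A uniform bound on $f$ restores consistency for any prior that charges neighbourhoods of the truth. Under a polynomial prior mass condition, and for a truth strictly inside the bound, the worst squared error among such priors is of order $\log\log n/\log n$. We find the exact constant.

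*Keywords:* Bayes estimates; conjugate priors; consistency; model selection; variance estimation

## 1. Introduction

Consider independent pairs $(\xi_i,Y_i)$ with $Y_i=f(\xi_i)+\sqrt v\,Z_i$, where the $Z_i$ are standard normal. Diaconis and Freedman (1998) took $v=1$. They showed that a hierarchical normal prior for $f$ is consistent, however slowly the weights on complex models decay.

In practice $v$ is unknown. The textbook remedy is a conjugate prior, which expresses the prior variances of the coefficients as multiples of $v$. We show that this step can destroy consistency. The model is correctly specified, the prior is proper, and every neighbourhood of the truth gets ample mass. Yet for a wide class of smooth $f$, and weights such as $2^{-k}$ or $k^{-2}$, the Bayesian becomes convinced that the data contain almost no noise.

### 1.1. Known variance

Let $\pi_k$ make $f$ constant on each of the $2^k$ dyadic subintervals of $[0,1]$, with independent $N(0,1)$ values.

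**Theorem 1.1** (Diaconis and Freedman 1998). *With balanced data and $v=1$, any mixture of the $\pi_k$ that uses infinitely many of them is consistent at every $f\in L_2$.*

With binary responses, the analogous result can fail, but only at $f\equiv\frac12$ (Diaconis and Freedman 1993). The explanation offered in the 1998 paper is that mixing Bernoulli laws gives a Bernoulli law, while mixing $N(\mu,1)$ laws takes one out of that family.

When $v$ is free, a normal mixture of normal laws stays in the family. So the heuristic leaves room for failure, and the binary case suggests a failure at one exceptional function. Theorem 2.1 shows that the failure can be far more widespread.

### 1.2. Why does the variance collapse?

Two effects combine. First, a block of very high frequency looks like independent noise at the design points. The Bayesian can move variance from the errors into such a block without changing the fit. The price is the prior probability of the block.

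Second, a smooth function typically needs many blocks, and nearly all of them carry very little energy. Under a conjugate prior, each of these is evidence that $v$ is small. Dividing $v$ by $R$ raises the prior density of each small block by a factor of about $R^\kappa$ or more, for some $\kappa>0$.

With $n$ observations, a multiple of $\log n$ small blocks can be detected. The total gain is then $n^{c\log R}$. With geometric weights, the price is a fixed power of $n$. For large $R$, the gain wins.

### 1.3. Literature review on priors for the variance

Our priors are built from standard parts. Conjugate selection priors for wavelets appear in Clyde *et al.* (1998). Variance ratios are commonly given inverse gamma priors (Zellner and Siow 1980), hyper-$g$ priors (Liang *et al.* 2008), or half-Cauchy priors on the square root scale (compare Gelman 2006). Rouder *et al.* (2012) use one ratio for each batch of effects in the analysis of variance.

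The closest earlier work is Moran *et al.* (2019). They show that conjugate shrinkage priors can bias the variance downward in high-dimensional linear regression, because the coefficients act as extra observations. That is the second effect above. Here it is combined with the first, and gives inconsistency for a fixed prior at a fixed point of its support. Finocchio and Schmidt-Hieber (2020) find inconsistency for the variance in a sequence model with incidental means. Grünwald and van Ommen (2017) find overfitting when the error model is wrong.

Kotekal and Gao (2024) showed that the variance in a normal means problem with bounded means has minimax estimation error of order $\log\log n/\log n$. The same order appears in Theorem 2.3. As far as we know, the constant and the statement about posteriors are new. The tools, positivity of moment forms and Gauss quadrature, are familiar from Lindsay (1989) and Wu and Yang (2020).

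### 1.4. Literature review on consistency

Schwartz (1965) proved weak consistency from prior mass alone. Barron *et al.* (1999) give a specially constructed prior for which this does not extend to strong consistency at one density. Bariletto *et al.* (2025) pass from weak to strong consistency by examining weak limits of the model, and Proposition 2.1 is an argument of that kind.

Positive results for regression with unknown variance include Choi and Schervish (2007) and de Jonge and van Zanten (2013). They require very small prior mass outside sets of limited entropy. Coram and Lalley (2006) showed that such conditions can be dropped for step-function priors in binary regression, apart from $f\equiv\frac12$. They can also be dropped if the likelihood is raised to a power below one (Walker and Hjort 2001). Theorem 2.1 shows that they cannot simply be dropped for conjugate normal regression.

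## 2. The formal set-up

Covariates take values in $[0,1]$, with Lebesgue measure $\lambda$. Binary expansion identifies this with coin-tossing space. At stage $n$, the covariates $\xi_1,\dots,\xi_n$ are independent and their laws average to $\lambda$. There are two leading cases. In a *random design*, each $\xi_i$ is uniform. In a *balanced design*, $n=2^J$ and $\xi_i$ is uniform on the $i$th dyadic interval of length $1/n$. The responses are

$$Y_i=f_0(\xi_i)+\sqrt{v_0}\,Z_i,\qquad f_0\in L_2,\quad v_0>0,\tag{2.1}$$

with the $Z_i$ independent $N(0,1)$ and independent of the covariates. Write $P_0$ for this law, $\|\cdot\|$ for the $L_2$ norm, and $\|\cdot\|_n$ for the root mean square over the sample.

A prior $\pi$ for $(f,v)$ has posterior $\tilde\pi_n$. All limits of random quantities are in $P_0$-probability. The prior is *consistent* at $(f_0,v_0)$ if $\tilde\pi_n\{\|f-f_0\|<\delta,\ |v-v_0|<\delta\}\to1$ for every $\delta>0$.

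Let $L_2=V_0\oplus V_1\oplus\cdots$ be an orthogonal decomposition into *blocks*. The block $V_k$ has orthonormal basis $\phi_{k1},\dots,\phi_{kd_k}$. We assume that

$$\sum_i\phi_{ki}(x)^2=d_k\ \text{ for all }x,\qquad d_k\asymp b^k\ \text{ for some }b>1.\tag{2.2}$$

For *Haar blocks*, $V_0\oplus\dots\oplus V_k$ consists of the functions of the first $k$ bits, so $d_0=1$ and $d_k=2^{k-1}$. The sines and cosines with frequencies in $[2^{k-1},2^k)$, together with the constants, give another example.

Let $g_k=d_k^{-1/2}\sum_iZ_{ki}\phi_{ki}$, with independent standard normal coefficients. Thus $g_k(x)$ is $N(0,1)$ at each $x$. The *conjugate prior* is

$$f=\sum_ku_k,\qquad u_k=\sqrt{v\gamma_k}\,g_k.\tag{2.3}$$

Here $v$, the $\gamma_k$ and the $g_k$ are all independent. The variance $v$ has density $p$. The ratio $\gamma_k$ is zero with probability $1-w_k$, and otherwise has density $h$. Both $p$ and $h$ are positive and continuous on $(0,\infty)$. The weights satisfy $0<w_k<1$ and $\sum w_k<\infty$, so the sum in (2.3) has finitely many nonzero terms. Finally, for some positive $\kappa$ and $\gamma_*$,

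$$\gamma^{1-\kappa}h(\gamma)\ \text{ is nondecreasing on }(0,\gamma_*].\tag{2.4}$$

The inverse gamma, gamma, lognormal, hyper-$g$ and squared half-Cauchy densities all qualify.

Turn now to the truth. Let $e_k$ be the squared norm of the projection of $f_0$ on $V_k$. The first condition says that $f_0$ has some smoothness:

$$\sum_{k>j}e_k=O(d_j^{-2\beta})\quad\text{for some }\beta>0.\tag{2.5}$$

The second says that $f_0$ uses enough blocks. For some $L>0$, put $A(j)=\#\{k\le j:e_k\ge d_k^{-L}\}$, and suppose that

$$\log(1/w_{Mj})=O(A(j))\ \text{ as }j\to\infty,\quad\text{for each positive integer }M.\tag{2.6}$$

Both conditions hold if $\log(1/w_k)=O(k)$ and the $e_k$ eventually lie between two decreasing geometric sequences. With such weights they hold, for instance, for almost every path of the Gaussian series $\sum d_k^{-\beta}g_k$.

**Theorem 2.1.** *Suppose the prior is conjugate, in the sense of (2.2)–(2.4). Suppose (2.5) and (2.6) hold. Then for every $v_0>0$ and $\delta>0$:*

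*(a) $\tilde\pi_n\{v<\delta\}\to1$;*

*(b) $\tilde\pi_n\{\|f-f_0\|^2>v_0-\delta\}\to1$;*

*(c) the posterior mean $\hat f_n$ at the design points satisfies $\|Y-\hat f_n\|_n\to0$, so $\|\hat f_n-f_0\|_n^2\to v_0$.*

**Corollary 2.1.** *With Haar blocks and the conjugate prior, these conclusions hold:*

*(a) for every nonconstant continuously differentiable $f_0$, if $\log(1/w_k)=O(k)$;*

*(b) for every nonconstant Hölder continuous $f_0$, if $\log(1/w_k)=O(\log k)$.*

The next theorem shows that conjugacy matters. The *independent prior* is defined like the conjugate prior, except that $u_k=\sqrt{\gamma_k}\,g_k$.

**Theorem 2.2.** *Suppose the design is balanced, the blocks are Haar, $h$ is nonincreasing and $p$ is bounded. If (2.5) holds with $\beta>1/4$, the independent prior is consistent at $(f_0,v_0)$, whatever the summable weights.*

For example, take balanced data, Haar blocks, an inverse gamma $p$, a squared half-Cauchy $h$, weights $w_k=2^{-k-1}$, and $f_0(x)=x$. The independent prior learns $f_0$ and $v_0$. The conjugate posterior sends $v$ to zero.

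The remaining results concern arbitrary priors. The first says that a posterior can go wrong only by moving normal noise from the errors into $f$. Let $\mu_f$ be the law of $(x,f(x)-f_0(x))$ under $\lambda$, and let $d$ be the Prokhorov metric.

**Proposition 2.1.** *Suppose $\pi$ charges every neighbourhood of $(f_0,v_0)$ in $L_2\times(0,\infty)$. For every $\delta>0$,*

$$\tilde\pi_n\big\{v<v_0+\delta,\ \ d\big(\mu_f,\ \lambda\times N(0,(v_0-v)^+)\big)<\delta\big\}\to1.$$

*If $\pi$ concentrates on functions with a common lower bound, or a common upper bound, then a posteriori $v\to v_0$ and $f\to f_0$ in $\lambda$-measure.*

So a bound on $f$ restores consistency. The last theorem says exactly how little it guarantees. Consider the usual prior mass condition

$$\pi\{\|f-f_0\|\le\varepsilon_n,\ |v-v_0|\le\varepsilon_n\}\ge e^{-n\varepsilon_n^2}\quad\text{for all large }n.\tag{2.7}$$

**Theorem 2.3.** *Fix $0<a<1/2$ and $B<\infty$, with $\Delta=B-\|f_0\|_\infty\ge0$. Let $\mathcal P$ be the class of priors that concentrate on $\{|f|\le B\}$ and satisfy (2.7) with $\varepsilon_n=n^{-a}$. Put $r_n=\log\log n/\log n$.*

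*(a) If $K>\Delta^2/(4a)$, every prior in $\mathcal P$ has*

$$\tilde\pi_n\{\|f-f_0\|^2\le Kr_n,\ |v-v_0|\le Kr_n\}\to1.$$

*(b) If $0<K<\Delta^2/(4a)$, some prior in $\mathcal P$ has $\tilde\pi_n\{\|f-f_0\|^2>Kr_n\}\to1$. This prior depends on $f_0$ but not on $n$. It makes $f$ and $v$ independent, and $v$ may have any positive continuous density.*

Theorem 2.1 is proved in Sections 4 and 5, Theorem 2.2 in Section 6, and Theorem 2.3 in Sections 7 and 8.

## 3. Proofs: the preliminaries

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Write $\Pr$ for the Bayesian's joint law of parameters, hyperparameters and data. Let $R_n$ be the predictive density of the data relative to $P_0$.

An event $E_n$, which may involve both parameters and data, is *negligible* if $\tilde\pi_n(E_n)\to0$. The first two lemmas restate the method of Schwartz (1965).

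**Lemma 3.1.** *Suppose $t_n\to\infty$ and $P_0\{R_n\ge e^{-t_n}\}\to1$. Let $G_n$ depend only on the data, with $P_0(G_n)\to1$. If $\Pr(E_n\cap G_n)\le e^{-2t_n}$ for large $n$, then $E_n$ is negligible.*

**Proof.** We have $E_0\{1_{G_n}R_n\tilde\pi_n(E_n)\}=\Pr(E_n\cap G_n)$. So the integral of $\tilde\pi_n(E_n)$ over $G_n\cap\{R_n\ge e^{-t_n}\}$ is at most $e^{-t_n}$. □

**Lemma 3.2.** *Suppose (2.7) holds, with $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Then Lemma 3.1 applies whenever $t_n/(n\varepsilon_n^2)\to\infty$.*

**Proof.** If $R>0$ and $E_0R=1$, then $E_0\log^+R\le1$. By Markov's inequality,

$$P_0\{R<e^{-t}\}\le\{1+E_0\log(1/R)\}/t.\tag{3.1}$$

Let $R$ be the predictive density for $\pi$ conditioned on the set in (2.7). On that set, the Kullback–Leibler divergence from $P_0$ is at most $Cn\varepsilon_n^2$. By convexity, so is $E_0\log(1/R)$. Finally, $R_n\ge e^{-n\varepsilon_n^2}R$. □

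If $\pi$ charges every neighbourhood of $(f_0,v_0)$, then (2.7) holds for some $\varepsilon_n$ tending slowly to zero. So a bound $\Pr(E_n\cap G_n)\le Ce^{-cn}$ is enough to make $E_n$ negligible. The conjugate and independent priors charge all neighbourhoods.

**Lemma 3.3.** *If $\pi$ charges every neighbourhood of $(f_0,v_0)$, then $\{\|f-f_0\|_n^2+v>v_0+\delta\}$ is negligible for every $\delta>0$.*

**Proof.** Under $\Pr$, we have $Y-f_0=(f-f_0)+\sqrt v\,Z$ for a standard normal vector $Z$. Fix $\eta>0$. Except with probability $Ce^{-cn}$, we have $\|Z\|_n^2\ge1-\eta$, and the sample inner product of $Z$ with $f-f_0$ is at most $\eta\|f-f_0\|_n$ in absolute value. In that case

$$\|Y-f_0\|_n^2\ge(1-2\eta)(\|f-f_0\|_n^2+v).$$

Take $\eta$ small and $G_n=\{\|Y-f_0\|_n^2<v_0+\delta/2\}$. □

**Proof of Proposition 2.1.** Let $Q_{f,v}$ be the law of $(x,f(x)-f_0(x)+\sqrt v\,Z)$, where $x$ is uniform and $Z$ is an independent standard normal. Given $(f,v)$, the sample average of a bounded function of $(\xi_i,Y_i-f_0(\xi_i))$ has expectation equal to its $Q_{f,v}$-integral. Hoeffding's inequality and Lemma 3.1 show that the posterior concentrates where $Q_{f,v}$ is in any given weak neighbourhood of $\lambda\times N(0,v_0)$.

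Now suppose $Q_{f_j,v_j}\to\lambda\times N(0,v_0)$. For real $s$ and $t$,

$$e^{-v_jt^2/2}\int e^{isx+it(f_j-f_0)(x)}\,dx\to e^{-v_0t^2/2}\int e^{isx}\,dx.$$

Taking $s=0$ gives $\limsup v_j\le v_0$. Along a subsequence with $v_j\to v$, the continuity theorem gives $\mu_{f_j}\to\lambda\times N(0,v_0-v)$. This proves the first assertion.

Suppose also that the $f_j$ have a common lower bound. Choose a set $F$ of positive measure on which $f_0$ is bounded. Approximating $1_F$ in $L_1$ by continuous functions, we see that the law of $f_j-f_0$ given $F$ tends to $N(0,v_0-v)$. These laws live on a common half-line, so $v=v_0$. Upper bounds are handled in the same way. □

## 4. Estimating the posterior for $f$

The assumptions of Theorem 2.1 are in force in this section and the next. We show here that a posteriori $f$ has bounded norm and many nonzero blocks.

**Lemma 4.1.** *Condition (2.7) holds with $\varepsilon_n=n^{-a}$, for some $a\in(0,1/2)$.*

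**Proof.** Let $\varepsilon$ be small. By (2.5), there is a $j=O(\log(1/\varepsilon))$ with $\sum_{k>j}e_k\le\varepsilon^2/2$. Then $D=\sum_{k\le j}d_k\le\varepsilon^{-C}$. Condition (2.6) with $M=1$ gives $\log(1/w_k)=O(k)$. So the event

$$|v-v_0|\le\varepsilon,\qquad1\le\gamma_k\le2\ \text{ for }k\le j,\qquad\gamma_k=0\ \text{ for }k>j$$

has prior probability at least $c\varepsilon e^{-Cj^2}$.

Given such hyperparameters, the $D$ coefficients of $f$ are independent centred normals with variances between $c/D$ and $C$. The chance that each is within $\varepsilon/\sqrt{2D}$ of the corresponding coefficient of $f_0$ is at least $(c\varepsilon/\sqrt D)^De^{-CD}$. Altogether, the prior mass is at least $\exp(-\varepsilon^{-C})$. Choose $a$ with $aC\le1-2a$. □

Fix this $a$. By Lemma 3.2, a bound $\Pr(E_n\cap G_n)\le C\exp(-cn^{1-a})$ now makes $E_n$ negligible.

Let $l$ be the least $k$ with $d_k\ge n^{1-a}$. Let $m$ be the least $k$ with $d_k\ge n^5$. Then $l\le m=O(\log n)$. Let $S_k$ be the $n\times n$ covariance matrix of $g_k$ at the design points. Its diagonal entries are 1. Matrix norms below are operator norms.

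**Lemma 4.2.** *With probability tending to 1, the design has the following properties:*

*(a) $\|S_k-I\|\le1/n$ for all $k>m$;*

*(b) $\|S_k\|\le Cn^a$ for all $k>l$;*

*(c) $\|u\|^2\le2\|u\|_n^2$ for all $u\in V_0\oplus\dots\oplus V_l$.*

**Proof.** The square of the covariance kernel of $g_k$ has integral $1/d_k$. So the sum of the squared off-diagonal entries of all the $S_k$ with $k>m$ has expectation at most $n^2\sum_{k>m}1/d_k\le Cn^{-3}$. Markov's inequality gives (a).

For the rest, use the matrix Chernoff bounds (Tropp 2012, Theorem 1.1). Let $X$ be a sum of independent nonnegative definite $d\times d$ matrices of norm at most 1, with $EX=\mu I$. Then

$$P\{\lambda_{\min}(X)\le\mu/2\}\le de^{-\mu/8},\qquad P\{\|X\|\ge t\}\le d(e\mu/t)^t\quad\text{for }t\ge\mu.$$

Let $\phi$ be the column vector of the $d$ basis functions in some collection of blocks. By (2.2), the bounds apply to $X=d^{-1}\sum_i\phi(\xi_i)\phi(\xi_i)^{\mathsf T}$, with $\mu=n/d$.

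For (c), take blocks $0$ to $l$, so $\mu\ge cn^a$. For (b), take a single block with $l<k\le m$. Then $\|S_k\|=\|X\|$, $\mu\le Cn^a$ and $d\le Cn^5$. Let $t$ be a large multiple of $n^a$, and sum over $k$. Blocks beyond $m$ are covered by (a). □

**Lemma 4.3.** *Let $\omega=v\sum_{k>l}\gamma_k$. There is a constant $C_0$ such that $\{\|f\|^2+v+\omega>C_0\}$ is negligible.*

**Proof.** Write $f=f_-+f_+$, where $f_-=\sum_{k\le l}u_k$. Work under $\Pr$, conditionally on $v$, the $\gamma_k$, $f_-$, and a design satisfying Lemma 4.2.

If $\omega>0$, each of $\|f_+\|^2/\omega$ and $\|f_+\|_n^2/\omega$ is distributed as a weighted average of independent $\chi_1^2$ variables, with weights at most $Cn^{a-1}$. For the first, this is because $d_k\ge cn^{1-a}$ when $k>l$. For the second, use Lemma 4.2(b). By Bernstein's inequality, each average lies in $[\frac12,2]$ except with probability $2\exp(-cn^{1-a})$.

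Shifting a centred normal vector cannot increase the probability of a centred ball (Anderson 1955). So the same bound holds for the chance that $\|f\|_n^2<\omega/2$. Outside a negligible event, therefore,

$$\omega\le2\|f\|_n^2,\qquad\|f_+\|^2\le4\|f\|_n^2,\qquad\|f_+\|_n^2\le4\|f\|_n^2.$$

These inequalities are trivial if $\omega=0$. By Lemma 4.2(c), they imply

$$\|f_-\|^2\le2(\|f\|_n+\|f_+\|_n)^2\le18\|f\|_n^2.$$

Finally, $\|f_0\|_n\to\|f_0\|$ by the usual truncation argument. So Lemma 3.3 bounds $\|f\|_n^2+v$. □

Increase $C_0$ if necessary, so that $C_0\ge\|f_0\|^2+v_0$. Fix an integer $M>10(L+1)/a$, and put

$$j_n=\lfloor m/M\rfloor+1,\qquad A_n=A(j_n),\qquad W_n=\sum_{k>m}w_k.$$

For large $n$, we have $d_k^{L+1}\le n^{a/2}$ for all $k\le j_n$. Also $Mj_n>m$, so (2.6) gives a constant $C_1$ with

$$W_n\ge e^{-C_1A_n}\quad\text{for large }n.\tag{4.1}$$

Since $W_n\to0$, it follows that $A_n\to\infty$.

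**Lemma 4.4.** *The event that fewer than $A_n$ of $u_0,\dots,u_m$ are nonzero is negligible.*

**Proof.** Fix $k\le j_n$ with $e_k\ge d_k^{-L}$. Let $\phi$ be the projection of $f_0$ on $V_k$, normalized to have norm 1. Then $|\phi|\le\sqrt{d_k}$ and $\int f_0\phi=\sqrt{e_k}$. Let $Y_i^*$ be $Y_i$ clipped at $\pm T$, where $T=4C_0\sqrt{d_k/e_k}$. Put

$$X_k=n^{-1}\sum_iY_i^*\phi(\xi_i).$$

Suppose the data come from any $(f,v)$ with $\|f\|^2+v\le C_0$. Since $|Y_i-Y_i^*|\le Y_i^2/T$, the mean of $X_k$ is within $\sqrt{e_k}/4$ of $\int f\phi$. By Hoeffding's inequality, $X_k$ differs from its mean by less than $\sqrt{e_k}/4$, except with probability

$$2\exp(-cne_k^2/d_k^2)\le2\exp(-cn^{1-a}).$$

Let $G_n$ be the event that $X_k>\sqrt{e_k}/2$ for all $A_n$ such indices $k$. There are $O(\log n)$ of them, so $P_0(G_n)\to1$. If $\|f\|^2+v\le C_0$ and $u_k=0$ for one of these indices, then $G_n$ has probability at most $2\exp(-cn^{1-a})$. Apply Lemmas 3.1 and 4.3. □

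## 5. Estimating the posterior for $v$

Write $u$ both for the list $(u_0,\dots,u_m)$ and for its sum. Let $\#u$ be the number of nonzero entries. Let $q(u\mid v)$ be the prior density of $u$ given $v$. The reference measure $du$ is the product over $k\le m$ of point mass at zero plus Lebesgue measure on $V_k$.

The next lemma is where conjugacy enters. It does not involve the data.

**Lemma 5.1.** *Fix $0<\delta<C_0$ and $0<\theta<1$. There are $\eta\in(0,\delta/4)$ and $C<\infty$, not depending on $m$, such that*

$$q(u\mid v)\le C\theta^{\#u}\,q(u\mid v')$$

*whenever $\|u\|^2\le C_0$, $\delta\le v\le C_0$ and $\eta\le v'\le2\eta$.*

**Proof.** Choose $\eta$ so small that $(2\eta/\delta)^\kappa\le\theta/2$. Both densities are products over blocks. A zero block contributes $1-w_k$ to each. Consider a nonzero block, with $d=d_k$ and $r=\|u_k\|^2\le C_0$. Up to a factor free of $v$, it contributes

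$$I(v)=\int\psi\,d\Lambda_v,\qquad\psi(t)=t^{-d/2}e^{-dr/(2t)},$$

where $\Lambda_v$ is the probability with density $h(t/v)/v$. The function $\psi$ decreases on $[r,\infty)$.

Put $t_0=\eta\gamma_*$. By (2.4),

$$\Lambda_v\le(v'/v)^\kappa\Lambda_{v'}\le\tfrac12\theta\,\Lambda_{v'}\quad\text{on }(0,t_0].\tag{5.1}$$

Since $h$ is positive and continuous, it follows that $\Lambda_v\le C\Lambda_{v'}$ on $(0,2C_0]$. For the same reason, $\Lambda_{v'}$ gives mass at least $c$ to each of $[C_0,2C_0]$ and $[t_0/3,t_0/2]$. These constants are uniform in $v$ and $v'$. For every nonzero block, then,

$$I(v)\le CI(v')+\psi(2C_0)\le(C+1/c)\,I(v').\tag{5.2}$$

If $r\le t_0/3$, we can do better. In that case

$$\psi(t_0)=2^{-d/2}e^{dr/(2t_0)}\psi(t_0/2)\le(e^{1/3}/2)^{d/2}\,I(v')/c.$$

Now $e^{1/3}<2$. So for all $k$ beyond some fixed $k_0$, (5.1) gives

$$I(v)\le\tfrac12\theta I(v')+\psi(t_0)\le\theta I(v').\tag{5.3}$$

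At most $k_0+1+3C_0/t_0$ nonzero blocks are not covered by (5.3). Use (5.2) for those. □

**Proof of Theorem 2.1.** (a) We may assume $\delta<C_0$. Take $\theta=e^{-C_1-1}$, and choose $\eta$ by Lemma 5.1. Suppose the design satisfies Lemma 4.2. Put

$$\Gamma=\sum_{k>m}\gamma_k,\qquad s=v(1+\Gamma).$$

Integrate out the $g_k$ with $k>m$. Given the remaining parameters, $Y$ is normal with mean $u$ and covariance $vI+v\sum_{k>m}\gamma_kS_k$. The eigenvalues of this matrix lie between $s(1-1/n)$ and $s(1+1/n)$. So when $\|Y-u\|_n^2\le4s$, the likelihood is within a constant factor, above and below, of

$$\ell(u,s)=(2\pi s)^{-n/2}\exp\{-n\|Y-u\|_n^2/(2s)\}.$$

The event $\|Y-u\|_n^2>4s$ has conditional probability at most $P\{\chi_n^2>2n\}$, and is therefore negligible.

Let $E$ be the set of $(u,s)$ with

$$\delta\le s\le C_0,\qquad\|u\|^2\le C_0,\qquad\#u\ge A_n,\qquad\|Y-u\|_n^2\le4s.$$

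Note that $v\le s\le v+\omega$. By Lemmas 4.3 and 4.4, it suffices to show that $\{v\ge\delta,\ (u,s)\in E\}$ is negligible. Put

$$\mathcal I=\iint_E\ell(u,s)\min_{\eta\le v'\le2\eta}q(u\mid v')\,du\,ds.$$

Consider first the numerator in Bayes' formula. Bound $q(u\mid v)$ by Lemma 5.1, and bound $p$ by its maximum on $[\delta,C_0]$. For fixed $\Gamma$, change variables from $v$ to $s$; the Jacobian $1/(1+\Gamma)$ is at most 1. The numerator is thus at most $C\theta^{A_n}\mathcal I$.

Now consider the denominator. The prior probability that exactly one block beyond $m$ is included is at least $W_n(1-W_n)$. So for large $n$, the law of $\Gamma$ dominates $\frac12W_nh(t)\,dt$. On the rectangle $[\eta,2\eta]\times[\delta,C_0]$, the law of $(v,s)$ therefore dominates

$$\tfrac12W_n\,p(v)\,v^{-1}h(s/v-1)\,dv\,ds\ \ge\ cW_n\,dv\,ds.$$

Indeed, $1\le s/v-1\le C_0/\eta$ there. Given $v$, the list $u$ is independent of the $\gamma_k$ with $k>m$. So the denominator is at least $cW_n\mathcal I$.

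By (4.1), the ratio is at most $C\theta^{A_n}/W_n\le Ce^{-A_n}$, which tends to zero.

(b) By (a) and Proposition 2.1, the $\lambda$-law of $f-f_0$ tends a posteriori to $N(0,v_0)$. The second moment is lower semicontinuous under weak convergence.

(c) Let $\Sigma=vI+v\sum_k\gamma_kS_k$. Given the hyperparameters and the data, the residual vector $Y-f$ is normal, with mean $v\Sigma^{-1}Y$ and covariance at most $vI$. The likelihood is at most $v^{-n/2}$, so $v$ has a finite posterior mean for $n\ge2$, and $\hat f_n$ is well defined. Since $\Sigma\ge vI$,

$$\|v\Sigma^{-1}Y\|_n^2\le\min\{\|Y\|_n^2,\ v\,Y^{\mathsf T}\Sigma^{-1}Y/n\}.$$

Under $\Pr$, the quadratic form $Y^{\mathsf T}\Sigma^{-1}Y$ is $\chi_n^2$. So the event that it exceeds $2n$ is negligible. By (a),

$$\|Y-\hat f_n\|_n\le\sqrt{2\delta}+o_P(1)\,\|Y\|_n.$$

Here $\delta$ is arbitrary and $\|Y\|_n=O_P(1)$. Finally, $\|Y-f_0\|_n^2\to v_0$. □

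**Proof of Corollary 2.1.** If $f_0$ is continuously differentiable, then $d_k^2e_k\to\frac1{16}\int(f_0')^2$. So (2.5) holds with $\beta=1$, and $A(j)\sim j$ with $L=3$. This proves (a).

For (b), let $\beta\le1$ be a Hölder exponent for $f_0$; then (2.5) holds. Let $\bar f_j$ be the projection of $f_0$ on $V_0\oplus\dots\oplus V_j$, and let $\alpha_j$ be its largest jump. For large $j$, this step function has $2^j$ steps and oscillation at least $c$. Hence

$$c2^{-j}\le\alpha_j\le C2^{-\beta j}.$$

Fix an integer $Q>1/\beta$. For large $j$ we have $\alpha_{Qj}\le\alpha_j/2$, so $\|\bar f_{Qj}-\bar f_j\|_\infty\ge\alpha_j/4$. Thus for some $k\in(j,Qj]$, the projection of $f_0$ on $V_k$ has supremum norm at least $c2^{-j}/j$.

The absolute value of that projection is constant on intervals of length $1/d_k$. So $e_k\ge c4^{-j}j^{-2}/d_k\ge d_k^{-4}$ for large $j$. With $L=4$, it follows that $A(j)\ge c\log j$, and (2.6) holds. □

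## 6. Independent priors

We prove Theorem 2.2. Here $n=2^J$. For $j\le J$, let $P_j$ be the orthogonal projection of $\mathbb R^n$ on the $j$th Haar block, evaluated at the design points. Then $S_j=(n/d_j)P_j$ for $j\le J$, and $S_k=I$ for $k>J$. Put

$$\Gamma=\sum_{k>J}\gamma_k,\qquad s=v+\Gamma,\qquad q_j=|P_jY|^2/d_j,\qquad\rho(x)=x-1-\log x.$$

After $f$ and $\gamma_0,\dots,\gamma_J$ are integrated out, the likelihood is proportional to $\prod_{j\le J}M_j(s)$, where

$$M_j(s)=E\,L_j(s+n\gamma_j/d_j),\qquad L_j(t)=\exp\{-\tfrac12d_j\rho(q_j/t)\}.$$

The expectation is over the prior for $\gamma_j$. The function $L_j$ is unimodal, with maximum 1 at $q_j$.

Fix $0<\delta<v_0$. We compare any $s\le v_0-\delta$ with any $s'\in[v_0,v_0+1/n]$. All bounds below are uniform in $s$ and $s'$. Let $j_0=\lfloor(1-\varepsilon)J\rfloor$, where $\varepsilon>0$ is so small that $(2\beta+\frac12)(1-\varepsilon)>1$.

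*The blocks $j\le j_0$.* Split $M_j(s)$ according to whether $s+n\gamma_j/d_j$ exceeds $s'$. Because $h$ is nonincreasing, the part where it does is at most $M_j(s')$. The other part is at most

$$\sup_{t\le s'}L_j(t)\le F_jL_j(s'),\qquad\text{where }\log F_j=\tfrac12d_j\,\rho\Big(\min\Big\{\frac{q_j}{v_0+1/n},1\Big\}\Big).$$

Also $M_j(s')\ge(1-w_j)L_j(s')$. Hence $M_j(s)\le CF_jM_j(s')$.

Under $P_0$, $q_j$ is stochastically at least $v_0\chi^2_{d_j}/d_j$. Since $\rho$ decreases on $(0,1]$,

$$2E_0\log F_j\le d_j\,\rho\Big(\frac{v_0}{v_0+1/n}\Big)-d_jE\log(\chi^2_{d_j}/d_j)\le C.$$

Therefore

$$\prod_{j\le j_0}M_j(s)/M_j(s')\le e^{O_P(J)}.\tag{6.1}$$

*The blocks $j_0<j\le J$.* Let $\nu_j$ be the squared length of $P_j$ applied to the vector $(f_0(\xi_i))$. Every $\nu_j$ is at most $n\|f_0-\bar f_{j_0}\|_n^2$, whose expectation is $O(2^{J-2\beta j_0})=o(2^{j_0/2})$. So with probability tending to 1, $\nu_j\le\sqrt{d_j}$ for all these $j$. For such a design,

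$$d_jE_0\{(q_j-v_0)^2\mid\xi\}=(2v_0^2d_j+4v_0\nu_j+\nu_j^2)/d_j\le C.$$

Thus $\sum_{j>j_0}d_j(q_j-v_0)^2=O_P(J)$. In particular, $q_j\to v_0$ uniformly in this range. It follows that

$$\prod_{j>j_0}M_j(s')\ge\prod_{j>j_0}(1-w_j)L_j(s')\ge e^{-O_P(J)}.\tag{6.2}$$

On the other hand, with probability tending to 1,

$$M_j(s)\le w_j+L_j(s)\le w_j+e^{-cd_j}\quad\text{for all these }j.\tag{6.3}$$

There are at least $\varepsilon J$ factors in (6.3), and they tend to zero uniformly. The prior probability of $s\in[v_0,v_0+1/n]$ is at least $c2^{-J}$. So (6.1)–(6.3) show that $\{s\le v_0-\delta\}$ is negligible.

The event $\{s>2v_0\}$ is negligible too. Indeed, $\Pr\{s>2v_0,\ q_J<\frac32v_0\}\le e^{-cn}$, while $q_J\to v_0$.

The likelihood depends on $(v,\Gamma)$ only through $s$. Given $s$, the posterior odds on $\Gamma>0$ therefore equal the prior odds, which are at most

$$\frac{\Pr\{\Gamma>0\}\,\sup p}{\Pr\{\Gamma=0\}\,p(s)}.$$

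This tends to zero uniformly for $s\in[v_0-\delta,2v_0]$. Outside a negligible event, then, $\Gamma=0$ and $v>v_0-\delta$. By Lemma 3.3, we may also assume $v\le v_0+\delta$ and $\|f-f_0\|_n^2\le2\delta$.

When $\Gamma=0$, the function $f$ depends on the first $J$ bits, so $\|f-\bar f_J\|=\|f-\bar f_J\|_n$. Both $\|f_0-\bar f_J\|$ and $\|f_0-\bar f_J\|_n$ tend to zero. Since $\delta$ is arbitrary, the theorem follows. □

## 7. Bounded priors

We prove Theorem 2.3(a). Changing the units of $Y$ multiplies $\|f-f_0\|^2$, $v$ and $\Delta^2$ by the same factor, and leaves $R_n$ unchanged. So we may take $v_0=1$.

Let $H_j$ be the orthonormal Hermite polynomials for $N(0,1)$. Let $U$ be bounded and independent of the standard normal $Z$. The generating function for the $H_j$ gives

$$EH_j\big(U+\sqrt{1-\tau^2}\,Z\big)=\tau^jEH_j(U/\tau),\qquad0<\tau\le1.\tag{7.1}$$

The next lemma limits how much normal noise a bounded variable can imitate.

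**Lemma 7.1.** *Fix positive $D$ and $B'$, and $K>D^2/4$. Suppose $-D\le U\le B'$. Suppose the distribution function $G$ of $U+\sqrt{1-\tau^2}\,Z$ is uniformly within $e^{-\ell}$ of the standard normal distribution function $\Phi$. If $\ell$ is large enough, depending only on $D$, $B'$ and $K$, then $\tau^2<K(\log\ell)/\ell$.*

**Proof.** Choose $\theta$ and $\eta>0$ with $D^2/(4K)<\theta<1-\eta$. The tails satisfy $|G-\Phi|(y)\le Ce^{-y^2/4}$. Hence

$$|G-\Phi|(y)\le Ce^{-(1-\eta)\ell}e^{-\eta y^2/4}.$$

From $\sqrt{j!}\,H_j(y)=E(y+iZ)^j$ we get $\int|H_j'(y)|e^{-\eta y^2/4}dy\le C^j$. Put $X=U/\tau$. Integration by parts and (7.1) give

$$|EH_j(X)|\le(C/\tau)^je^{-(1-\eta)\ell},\qquad j\ge1.\tag{7.2}$$

Let $k=\lfloor\theta\ell/\log\ell\rfloor$ and $r=\lfloor\sqrt k\rfloor$, and put

$$Q=r^{-1/2}\sum_{j=k-r+1}^k(-1)^jH_j.$$

Then $EQ(Z)^2=1$. The recurrence $xH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$ gives

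$$E\{ZQ(Z)^2\}=-\frac2r\sum_{j=k-r+2}^k\sqrt j=-(2+o(1))\sqrt k.$$

Suppose that $\tau^2\ge K(\log\ell)/\ell$. Then $D^2/\tau^2\le\{D^2/(K\theta)+o(1)\}k$, and $D^2/(K\theta)<4$. So for large $\ell$, the polynomial $P(x)=(x+D/\tau)Q(x)^2$ has $EP(Z)\le-1$. But $EP(X)\ge0$, because $X\ge-D/\tau$.

By hypercontractivity (Janson 1997, Theorem 5.10), the Gaussian $L_8$ norm of a polynomial of degree $k$ is at most $7^{k/2}$ times its $L_2$ norm. Thus $EP(Z)^2\le C^k$, and each Hermite coefficient of $P$ is at most $C^k$ in absolute value. Now (7.2) gives

$$1\le EP(X)-EP(Z)\le C^k\tau^{-2k-1}e^{-(1-\eta)\ell}\le\exp\{(\theta-1+\eta+o(1))\ell\}.$$

This is false for large $\ell$. □

**Proof of Theorem 2.3(a).** Choose $D>\Delta$ and $K'$ with $D^2/(4a)<K'<K$. After changing signs if necessary, there is a set $F$ of positive measure on which $f_0<-B+D$. Then $f-f_0\ge-D$ on $F$, and $|f-f_0|\le2B$ almost everywhere.

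For $E=F$ and $E=[0,1]$, consider

$$\hat G_E(y)=n^{-1}\#\{i:\xi_i\in E,\ Y_i-f_0(\xi_i)\le y\}.$$

Its mean given $(f,v)$ is $G_E(y)=\int_E\Phi\{(y-f+f_0)/\sqrt v\}\,d\lambda$. Put $\delta_n=n^{-a}\log n$. Apply Hoeffding's inequality at $n$ equally spaced quantiles of $G_E$. This shows that $\sup|\hat G_E-G_E|\le\delta_n/2$, except with probability $Cn\exp(-cn\delta_n^2)$. By Lemmas 3.1 and 3.2, outside a negligible event,

$$\sup_y|G_E(y)-\lambda(E)\Phi(y)|\le\delta_n\quad\text{for both sets }E.\tag{7.3}$$

First take $E=[0,1]$. The density of $G_E$ is at most $(2\pi v)^{-1/2}$, so (7.3) forces $v\le C$. Then $|G_E-\Phi|(y)\le C\sqrt{\delta_n}\,e^{-cy^2}$. Comparing second moments,

$$\big|\,\|f-f_0\|^2+v-1\,\big|\le C\sqrt{\delta_n}=o(r_n).\tag{7.4}$$

Next take $E=F$. If $v<1$, apply Lemma 7.1 with $U$ distributed as $f-f_0$ given $F$, with $\tau^2=1-v$, and with constant $aK'$. Here $\ell=\log\{\lambda(F)/\delta_n\}\sim a\log n$. So $1-v\le(K'+o(1))r_n$. Together with (7.4), this proves the claim. □

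## 8. An example

This section proves Theorem 2.3(b). The idea is to offer the Bayesian bounded functions that imitate normal noise as closely as possible.

For $k\ge2$, let $\nu_k$ be the $k$-point Gauss quadrature law for $N(0,1)$. Its first $2k-1$ moments are those of $N(0,1)$. Its atoms are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt{k-1}$. So they lie in $[-2\sqrt k,2\sqrt k]$.

Divide $[0,1]$ into $2^{k^2}$ equal intervals. On the $j$th, let $X_k(x)$ be the quantile function of $\nu_k$ evaluated at $2^{k^2}x+U_j$ modulo 1, where the $U_j$ are independent and uniform. Every realization of $X_k$ has law $\nu_k$ under $\lambda$, so $\|X_k\|=1$. The values of $X_k$ at points in different intervals are independent, with law $\nu_k$.

Choose $a<a'<a''<1/2$ with $K<\Delta^2/(4a'')$, and put $\zeta=1/a'-2$. The prior for $f$ is an equal mixture of two parts.

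- In the first part, $f=f_0+t$, where $0<t\le\Delta$ and $P\{t\le\varepsilon\}=\exp(-\frac12\varepsilon^{2-1/a})$ for $0<\varepsilon<\Delta$.
- In the second part, $k\ge2$ is chosen with probability proportional to $\exp(-k^{\zeta k})$, and $f=f_0+\tau_kX_k$ with $\tau_k=\Delta/(2\sqrt k)$.

In both parts $|f|\le B$. Let $v$ be independent of $f$, with a positive continuous density. The first part gives the set in (2.7) mass at least $cn^{-a}\exp(-\frac12n^{1-2a})$. So the prior is in $\mathcal P$. From here on, use units in which $v_0=1$; this affects only constants.

**Lemma 8.1.** *For every $\eta>0$, $P_0\{R_n\ge\exp(-n^{1-2a'+\eta})\}\to1$.*

**Proof.** Let $k$ be the least integer with $k^k\ge n^{a'}$. Then $k^k=n^{a'+o(1)}$ and $k\sim a'/r_n$. Write $\tau=\tau_k$, and suppose $n$ is so large that $\tau^2\le1/2$.

Let $X$ have law $\nu_k$. Let $r(y)$ be the density of $\tau X+\sqrt{1-\tau^2}\,Z$ relative to $N(0,1)$. By (7.1), the Hermite coefficients of $r$ are $\tau^jEH_j(X)$. They vanish for $1\le j<2k$. Cramér's inequality says that $|H_j(x)|\le Ce^{x^2/4}$, uniformly in $j$ (Abramowitz and Stegun 1964, 22.14.17). Hence

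$$E\{r(Z)-1\}^2\le Ce^{2k}\tau^{4k}=n^{-2a'+o(1)}.$$

Jensen's inequality gives $\log r(y)\ge-(1+y^2)$. Also, for all $r>0$,

$$r-1-\log r\le C(r-1)^2\{1+\log^+(1/r)\}.$$

Split the expectation at $|Z|=k$ to get

$$E\log\{1/r(Z)\}\le Ck^2E\{r(Z)-1\}^2+Ce^{-k^2/4}\le n^{-2a'+o(1)}.\tag{8.1}$$

Except with probability $n^22^{-k^2}\to0$, the design points fall in different intervals. Then the predictive density given $k$ and $v=1-\tau^2$, relative to $P_0$, is $\prod_ir(Z_i)$. Increasing $v$ by a factor of at most $1+1/n$ leaves the likelihood at least $e^{-1/2}$ times as large. This range of $v$ has prior mass at least $c/n$. So

$$R_n\ge\frac cn\exp(-k^{\zeta k})\prod_ir(Z_i).$$

Now $k^{\zeta k}=n^{1-2a'+o(1)}$. Apply (3.1) and (8.1) to the product. □

By Lemmas 3.1 and 8.1, a bound $\Pr(E_n\cap G_n)\le C\exp(-cn^z)$ makes $E_n$ negligible whenever $z>1-2a'$. We use this three times.

In the first part of the prior, the event $t\le n^{-a}$ has mass at most $\exp(-cn^{1-2a})$. So it is negligible.

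If $t>n^{-a}$, the fraction of residuals $Y_i-f_0(\xi_i)$ below $n^{-a}$ has mean at most $1/2$, whatever $v$ may be. Under $P_0$ its mean is at least $1/2+cn^{-a}$. Hoeffding's inequality gives a test with both errors at most $\exp(-cn^{1-2a})$. So this event is negligible too.

In the second part, the indices $k\ge a''/r_n$ have total mass at most $\exp(-n^{a''\zeta+o(1)})$. Since $a''\zeta>a'\zeta=1-2a'$, they are negligible.

The posterior therefore concentrates on the second part, with $k<a''/r_n$. There,

$$\|f-f_0\|^2=\frac{\Delta^2}{4k}>\frac{\Delta^2}{4a''}\,r_n>Kr_n.$$

This completes the proof of Theorem 2.3. □

## 9. Possible generalizations

Three questions are left open. Theorem 2.1 describes posterior draws in $L_2$, and the posterior mean at the design points. It does not say that the posterior mean is inconsistent in $L_2$, since the spurious high-frequency blocks may average out away from the data. Theorem 2.2 uses exact orthogonality in the balanced design, and we have not proved it for random designs. Finally, (2.6) excludes weights that decay faster than geometrically. We have not determined how fast they must decay to make the conjugate prior consistent at every $f_0$.

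## References

Abramowitz, M. and Stegun, I.A. (1964) *Handbook of Mathematical Functions*. Washington, DC: National Bureau of Standards.

Anderson, T.W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, **6**, 170–176.

Bariletto, N., Flores, B. and Walker, S.G. (2025) Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

Barron, A., Schervish, M.J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Choi, T. and Schervish, M.J. (2007) On posterior consistency in nonparametric regression problems. *J. Multivariate Anal.*, **98**, 1969–1987.

Clyde, M., Parmigiani, G. and Vidakovic, B. (1998) Multiple shrinkage and subset selection in wavelets. *Biometrika*, **85**, 391–401.

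Coram, M. and Lalley, S.P. (2006) Consistency of Bayes estimators of a binary regression function. *Ann. Statist.*, **34**, 1233–1269.

de Jonge, R. and van Zanten, H. (2013) Semiparametric Bernstein–von Mises for the error standard deviation. *Electron. J. Statist.*, **7**, 217–243.

Diaconis, P. and Freedman, D. (1993) Nonparametric binary regression: a Bayesian approach. *Ann. Statist.*, **21**, 2108–2137.

Diaconis, P. and Freedman, D. (1998) Consistency of Bayes estimates for nonparametric regression: normal theory. *Bernoulli*, **4**, 411–444.

Finocchio, G. and Schmidt-Hieber, J. (2020) Bayesian variance estimation in the Gaussian sequence model with partial information on the means. *Electron. J. Statist.*, **14**, 239–271.

Gelman, A. (2006) Prior distributions for variance parameters in hierarchical models. *Bayesian Anal.*, **1**, 515–534.

Grünwald, P. and van Ommen, T. (2017) Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.*, **12**, 1069–1103.

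Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Kotekal, S. and Gao, C. (2024) Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems*, **37**.

Liang, F., Paulo, R., Molina, G., Clyde, M.A. and Berger, J.O. (2008) Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.*, **103**, 410–423.

Lindsay, B.G. (1989) Moment matrices: applications in mixtures. *Ann. Statist.*, **17**, 722–740.

Moran, G.E., Ročková, V. and George, E.I. (2019) Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Anal.*, **14**, 1091–1119.

Rouder, J.N., Morey, R.D., Speckman, P.L. and Province, J.M. (2012) Default Bayes factors for ANOVA designs. *J. Math. Psych.*, **56**, 356–374.

Schwartz, L. (1965) On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **4**, 10–26.

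Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389–434.

Walker, S. and Hjort, N.L. (2001) On Bayesian consistency. *J. Roy. Statist. Soc. Ser. B*, **63**, 811–821.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

Zellner, A. and Siow, A. (1980) Posterior odds ratios for selected regression hypotheses. In J.M. Bernardo *et al.* (eds), *Bayesian Statistics*, pp. 585–603. Valencia: University Press.
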